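# Dependent Samples in the Randomized Cutting Plane Scheme: A Lower Bound and an Order-Optimal Oracle for the Simplex

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A step of the randomized cutting plane method draws $N$ uniform points in a convex body and cuts through the best one. With independent points, $N\ge 2.2\ln(1/\epsilon)$ ensures, with probability $1-\epsilon$, a cut at least as deep as the one through the center of gravity. We ask how far $N$ can be lowered if the points remain individually uniform and are drawn without knowledge of the cost vector, but may be dependent. For the $n$-dimensional simplex the answer is $\Theta(\min\{\ln n,\sqrt{\ln(1/\epsilon)}\})$, uniformly in $n\ge3$ and $0\le\epsilon\le1/2$. The lower bound limits every such sampler intended for general convex bodies or LMI constraints. The main construction is for simplices. For each cost vector it fails with probability at most $2\exp(-\alpha N^2)$, where $\alpha>0$ does not depend on the dimension. Its constants are far from practical.**

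## I. INTRODUCTION

Randomized cutting plane methods replace the computation of a center of gravity by sampling. Consider the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is a convex body. The RCP algorithm of Dabbene, Shcherbakov and Polyak [3], [4] asks an oracle for $N$ independent uniform points $x^{(1)},\dots,x^{(N)}$ and cuts at the smallest sampled cost. By Lemma 3 of [3], the choice $N\ge2.2\ln(1/\epsilon)$ guarantees

$$\min_{j\le N}c^\top x^{(j)}\le c^\top\mathsf{cg}(\mathcal X) \tag{2}$$

with probability at least $1-\epsilon$, where $\mathsf{cg}$ denotes the center of gravity.

For independent points this order cannot be improved. Dependence can help: on a centrally symmetric body, an antithetic pair [7] satisfies (2) surely. The question is what it can achieve on a body as asymmetric as the simplex. In Section II we state the answer, which is that the optimal failure probability decays like $\exp(-\Theta(N^2))$ until $N$ is close to $\ln n$, and then vanishes.

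The closest earlier work concerns *complete mixability*, that is, couplings of identically distributed variables with a constant sum; see [12], [10] and the survey [13]. Related results represent prescribed laws as sums of dependent uniform [9] or Gaussian [8] variables. The zero-failure part of our theorem is a short consequence of [12]. For a fixed $N$ and large $n$, however, a constant sum is unavailable. Any given barycentric coordinate of a sample is too large to be balanced by the other samples with probability about $e^{-N}$. A failure probability of $\exp(-\alpha N^2)$ therefore requires a scheme that survives many such events at once. We know of no earlier bound for this problem that is superexponential in $N$ uniformly in $n$.

Section III proves the lower bound. Sections IV and V contain the main contribution, the construction of the oracle. It uses a subspace all of whose nonzero vectors have many negative entries, a property familiar from neighborly polytopes [5], and a counting argument from expander codes and sparse recovery [11], [2]. The new point is to obtain a weighted form of this property while keeping every sample exactly uniform. Section VI gives the probabilistic analysis.

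## II. DEPENDENT UNIFORM ORACLES

We keep the inputs of the oracle in [3] and drop only independence.

*Assumption 1 (Dependent uniform oracle):* Given $\mathcal X$ and $N$, the oracle returns $N$ random points, each uniform in $\mathcal X$. Their joint law is arbitrary, but does not depend on $c$.

The *risk* of the oracle is the supremum over $c$ of the probability that (2) fails. Let $N^*(\mathcal X,\epsilon)$ be the least $N$ for which some oracle has risk at most $\epsilon$.

It matters that $c$ is not an input. Otherwise one could divide $\mathcal X$ by cost into three slabs of equal volume and return one point from each, in random order. By Grünbaum's theorem [6], (2) would always hold.

Let $\Delta_n$ be an $n$-dimensional simplex with barycentric coordinates $x_0,\dots,x_n$. For the cost $-x_0$, independent samples fail with probability

$$\Big(1-\big(\tfrac n{n+1}\big)^n\Big)^N\ge2^{-N}.$$

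Thus independent sampling needs at least $\log_2(1/\epsilon)$ points on $\Delta_n$.

*Theorem 1 (Optimal sample size on the simplex):* There is an absolute constant $\alpha>0$ such that the following hold on $\Delta_n$, for all $n\ge3$ and $N\ge1$.

(a) If $N\le\ln n-\ln\ln n-4$, every oracle has risk at least $e^{-(N+1)^2}$. This remains true if each sample is only required to be within total variation distance $1/(4N)$ of uniform.

(b) Some oracle has risk at most $2e^{-\alpha N^2}$.

(c) If $N\ge\ln n+\ln\ln n+5$, some oracle has risk zero.

Consequently, for $0\le\epsilon\le1/2$ and with absolute implied constants,

$$N^*(\Delta_n,\epsilon)=\Theta\Big(\min\big\{\ln n,\ \sqrt{\ln(1/\epsilon)}\big\}\Big). \tag{3}$$

A simplex is the feasible set of a diagonal LMI of size $n+1$. Hence (a) also limits oracles designed for linear or semidefinite programs. Its total variation clause covers sufficiently mixed Hit-and-Run samples, whatever their dependence, provided they are generated without using $c$.

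## III. A LOWER BOUND FOR ALL ORACLES

The idea is to guess one unusually large coordinate of each sample.

**Proof of Theorem 1(a).** Put $\tau=N/(n+1)$. For a uniform point,

$$p\doteq\mathbb P\{x_i>\tau\}=(1-\tau)^n\ge\exp\Big(-\frac{nN}{n+1-N}\Big)\ge e^{-N-1},$$

where we used $N^2\le n+1$. The hypothesis on $N$ gives $(n+1)p\ge e^3\ln n\ge16N$.

Let $\beta(x)$ be the fraction of coordinates of $x$ exceeding $\tau$. Two given coordinates both exceed $\tau$ with probability $(1-2\tau)_+^n\le p^2$. So $\beta$ has mean $p$ and variance at most $p/(n+1)$, and

$$\mathbb P\{\beta<p/2\}\le\frac4{(n+1)p}\le\frac1{4N}.$$

Allowing for the total variation error, a union bound shows that $\beta(x^{(j)})\ge p/2$ for all $j$ with probability at least $1/2$.

Choose $i_1,\dots,i_N$ uniformly in $\{0,\dots,n\}$, independently of each other and of the samples. The affine cost $f(x)=x_{i_1}+\dots+x_{i_N}$ equals $\tau$ at the center of gravity. If $x^{(j)}_{i_j}>\tau$ for every $j$, then (2) fails for this cost. That event has probability

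$$\mathbb E\prod_{j=1}^N\beta(x^{(j)})\ge\frac12\Big(\frac p2\Big)^N\ge e^{-(N+1)^2}.$$

Some fixed choice of the indices does at least as well as the average. □

## IV. A SYSTEM OF LINEAR FORMS

The samples of our oracle will be divided into blocks. Before a final random correction, a positive combination of the centered costs in each block will equal a linear form $F(z)$, with the same vector $z$ for all blocks. If $F(z)<0$, that block contains a point better than the center of gravity.

Each form has a *level* $L$, and the correction changes each entry of its block with probability $e^{-L}$. We therefore want the negative forms to have a large total level for every $z\ne0$.

### A. Groups and windows

Let $K\ge2$ be a power of two and put $t_0=2^{19}$. Let $\mathcal T$ be the set of powers of two $t\ge t_0$ with $t^{14}\le K$. Divide $\{1,\dots,K\}$ into groups of consecutive indices: a group $G_t$ of size $K/t$ for each $t\in\mathcal T$, and a remaining group $G_1$, which has size at least $K/2$. For $b\in G_t$, including $t=1$, define

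$$w_b=t^7,\qquad L_b=Kt^6 .$$

*Lemma 1 (Windows):* For $t\in\mathcal T$, put $r=\lceil K/t^{15}\rceil$ and divide $\{1,\dots,K\}$ into $t^{10}$ equal cells of consecutive indices. There are *windows* $I_b\subset\{1,\dots,K\}$, $b\in G_t$, such that:

1. each window has exactly one element in each cell;
2. each index lies in exactly $t^9$ windows;
3. each set $S$ with $r\le|S|\le2r$ meets at least $(t^9-t^6)|S|$ windows.

**Proof.** Split $G_t$ into $t^9$ batches of size $K/t^{10}$. Match each cell to the windows of each batch by an independent uniform bijection. This gives properties 1 and 2.

Fix $S$ of size $s\in[r,2r]$ and reveal its $t^9s$ assignments one at a time. Given the past, an assignment is uniform over the windows of its batch not yet used by its cell. It lands in a window already met with probability at most $st^{10}/K\le2t^{-4}$, because $r\le K/t^{14}$. The probability of at least $t^6s$ such repeats is at most

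$$\binom{t^9s}{t^6s}(2t^{-4})^{t^6s}\le(2e/t)^{t^6s}.$$

There are at most $(eK/s)^s\le(et^{15})^s$ sets of size $s$. Since $\sum_{s\ge1}[et^{15}(2e/t)^{t^6}]^s<1$, some outcome also has property 3. □

### B. The sign property

Fix such windows. For $z\in\mathbb R^K$ write $\bar z=K^{-1}\sum_bz_b$, and define $2K$ linear forms by

$$P_b(z)=w_bz_b,\qquad
Q_b(z)=\begin{cases}z_b-15\bar z,&b\in G_1,\\[2pt]
w_bz_b+\sum_{b'\in I_b}z_{b'},&b\notin G_1.\end{cases} \tag{4}$$

Both $P_b$ and $Q_b$ are assigned level $L_b$.

*Lemma 2 (Negative forms):* Let $\kappa=1/(6t_0^{14})$. For every $z\ne0$, the forms satisfying $F(z)\le-\|z\|_1/(12K)$ have total level at least $\kappa K^2$.

**Proof.** Normalize $\|z\|_1=K$.

*Case 1: for some $t\in\mathcal T$, at least $K/t^{15}$ entries are at most $-t^{14}$.* Let $S$ consist of $r=\lceil K/t^{15}\rceil$ of these indices. Consider the windows of $G_t$ that meet $S$. Call an index outside $S$ *crowded* if it lies in more than $t^7$ of them.

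There are at most $r/8$ crowded indices. Otherwise, add $r'=\lfloor r/8\rfloor+1\le r$ of them to $S$. As $r'>(r+r')/9$, the enlarged set meets at most

$$t^9(r+r')-t^7r'<(t^9-t^6)(r+r')$$

windows, contrary to Lemma 1.

Discard the windows containing a crowded index; there are at most $t^9r/8$ of them. For each remaining window $I_b$ that meets $S$,

$$Q_b(z)\le-t^{14}+\pi_b,\qquad \pi_b\doteq t^7(z_b)_++\sum_{b'\in I_b}(z_{b'})_+ .$$

Each positive entry lies in at most $t^7$ of these windows, so their $\pi_b$ sum to at most $2t^7K$. The number with $\pi_b\ge t^{14}/2$ is therefore at most $4K/t^7\le4t^8r\le t^9r/8$.

This leaves at least $(1-t^{-3}-1/4)t^9r\ge t^9r/2$ forms with $Q_b(z)\le-t^{14}/2$. Their total level is at least $t^{15}rK/2\ge K^2/2$.

*Case 2: Case 1 does not hold, and the negative entries have total absolute value above $K/3$.* The entries at most $-t_0^{14}$ contribute at most

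$$\sum_{t\in\mathcal T}(2t)^{14}\frac K{t^{15}}\le\frac{2^{15}K}{t_0}=\frac K{16}.$$

Those in $(-1/12,0)$ contribute at most $K/12$. The entries in $(-t_0^{14},-1/12]$ thus contribute at least $K/6$, so there are at least $\kappa K$ of them. For each, $P_b(z)\le-1/12$ and $L_b\ge K$.

*Case 3: the negative entries have total absolute value at most $K/3$.* Then $\bar z\ge1/3$. At most $K/4$ entries exceed $4$, so at least $K/4$ indices of $G_1$ have $Q_b(z)\le-1$. Each of these forms has level $K$. □

## V. CONSTRUCTION OF THE ORACLE

A uniform point of $\Delta_n$ is obtained by normalizing $n+1$ independent standard exponential variables. We shall couple exponentials so that their block sums reproduce the forms (4).

Write $\mathrm{Exp}$ for the standard exponential law and $\nu_L$ for that law conditioned on $[0,L]$. Probability spaces are enlarged as needed, by drawing new variables from their conditional laws. We repeatedly use *shuffling*: if the laws of $B$ random elements add up to $B\nu$, then after an independent uniform permutation each has law $\nu$.

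### A. Blocks with a prescribed sum

The first lemma is a weak form of a theorem in [9], and we include a proof. The second uses uniform components to cancel a bounded remainder, in the spirit of [10].

*Lemma 3 (Four uniforms):* If $Y$ has mean zero and takes values in an interval of length $1$, then $Y+2$ is a sum of four variables, each uniform on $[0,1]$.

**Proof.** The law of $Y$ is a mixture of mean-zero laws with at most two atoms. Consider one with atoms $u>0$ and $-v<0$, and put $g=u+v\le1$. Let $J$ be the interval centered at $1/2$ of length $g\lfloor1/g\rfloor\in[1/2,1]$, divided into pieces of length $g$.

Take $X$ uniform on $J$, and obtain $X'$ by a cyclic shift of length $u$ within its piece. Then $X'$ and $1-X$ are uniform on $J$, and $X'-X$ has the given two-point law. For the law concentrated at zero, take $J=[0,1]$ and $X'=X$.

After mixing, we have a pair with sum $1+Y$. Its members have a common density $\varphi\le2$ on $[0,1]$, symmetric about $1/2$. Add a pair $(X'',1-X'')$, where $X''$ has density $2-\varphi$, and shuffle. □

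*Lemma 4 (Realization of a sum):* Let $L\ge2$ and $M\ge1$. Let $\xi,E,D$ be arbitrarily dependent random variables such that $\xi$ has the law of $\min(\mathrm{Exp},L)$ and

$$0\le E\le L,\qquad \mathbb P\{E>h\}\le e^{-h}\ \ (h\ge0),\qquad|D|\le M. \tag{5}$$

Put $B=16\lceil100M\rceil$. There are variables $V_1,\dots,V_B$, each of law $\nu_L$, and a constant $\gamma$ such that

$$V_1+\dots+V_B=\xi+8E+D+\gamma\quad\text{almost surely.}$$

**Proof.** Shuffle $\xi$ and eight copies of $E$ to obtain $Y_1,\dots,Y_9$. They take values in $[0,L]$ and satisfy

$$e^{-h}/9\le\mathbb P\{Y_l>h\}\le e^{-h},\qquad0\le h<L.$$

Put $m(v)=\min(-\ln v,L)$. Represent $Y_l$ as its decreasing quantile function evaluated at a uniform variable $v_l$. Then $m(v_l)-\ln9\le Y_l\le m(v_l)$.

The decreasing quantile function of $\nu_L$ is $q(v)=-\ln(v+(1-v)e^{-L})$, and $m(v)-\ln2\le q(v)\le m(v)$. Define $V_l=q(9v_l/B)$ for $l\le9$. Then

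$$-\ln2\le V_l-Y_l\le\ln B.$$

The laws of these nine variables add up to the restriction of $B\nu_L$ to $[q(9/B),L]$. Since $B\ge1600$ and $L\ge2$, we have $1\le q(9/B)\le\ln B$.

The rest of $B\nu_L$ has density at least $B/e$ on $[0,1]$. Reserve $B/4$ times Lebesgue measure on $[0,1]$. What remains has integer mass and is supported in $[0,\ln B]$. Cut it into consecutive pieces of mass one, and draw one variable from each piece. The sum of these variables ranges over an interval of length at most $\ln B$.

Let $R$ be $\xi+8E+D$ minus the sum of all variables drawn so far, including $V_1,\dots,V_9$. It ranges over an interval of length at most

$$2M+10\ln(2B)\le B/16.$$

Apply Lemma 3 to $16(R-\mathbb ER)/B$, and take $B/16$ copies of the resulting quadruple. They use exactly the reserved measure, and their sum is $R$ plus a constant. Finally, shuffle all $B$ variables. □

### B. A random argument for the forms

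We need a random vector at which every form (4) fits Lemma 4. Independent entries would make the window sums fluctuate too much, so we use a randomly shifted grid.

Let $U$ be uniform on $[0,1)$. For the successive indices $b$ of a group of size $g$, let $U_b$ be the fractional part of $U+l/g$, $l=0,\dots,g-1$. Let $\eta_1,\dots,\eta_K$ be uniform on $[0,1/K]$, independent of each other and of $U$. Define

$$\xi_b=\min(-\ln U_b,L_b),\q\quad Z_b=(\xi_b+\eta_b)/w_b. \tag{6}$$

*Lemma 5 (Admissibility):* Let $b\in G_t$ and $F\in\{P_b,Q_b\}$. Up to an additive constant, $F(Z)=\xi_b+8E+D$, where (5) holds with $L=L_b$ and $M=100(1+\ln t)$.

**Proof.** For $P_b$, take $E=0$ and $D=\eta_b$. For the other forms, we use that $t^{-1}$ and $t^{-7}$ each sum to at most $2$ over $\mathcal T\cup\{1\}$.

In a group of size $g$, exactly one $U_{b'}$ lies in each interval $[l/g,(l+1)/g)$. If the group has level $L$, its $\xi_{b'}$ therefore sum to at most $L+\sum_{l=1}^{g-1}\ln(g/l)\le L+g$. It follows that

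$$0\le\sum_{b'}Z_{b'}\le2K+K+1\le4K.$$

For $Q_b$ with $b\in G_1$, we may thus take $E=0$ and $D=\eta_b-15\bar Z$.

Now let $t\in\mathcal T$ and $W=t^{10}=|I_b|$. Put $\phi(u)=\min(-\ln u,\ln W)$ and $f_{b'}=\phi(U_{b'})/w_{b'}$. All levels exceed $\ln W$, so

$$Q_b(Z)=\xi_b+8E+\sum_{b'\in I_b}f_{b'}+\rho,
\qquad 8E\doteq\sum_{b'\in I_b}\frac{(\xi_{b'}-\ln W)_+}{w_{b'}},$$

where $\rho\in[0,2]$ collects the $\eta$ terms.

Within each group, the sequence $f_{b'}$ consists of at most two monotone runs, with values in $[0,(\ln W)/w_{b'}]$. Its total variation over $\{1,\dots,K\}$ is thus at most $8\ln W$. Since $I_b$ has one element in each cell,

$$\Big|\sum_{b'\in I_b}f_{b'}-\frac WK\sum_{b'=1}^Kf_{b'}\Big|\le8\ln W.$$

By monotonicity of $\phi$, the sum of $\phi(U_{b'})$ over a group of size $g$ differs from $g\int_0^1\phi$ by at most $\ln W$. As $W\le K$, the sum $\sum_{I_b}f_{b'}$ is within $10\ln W$ of a constant. We can therefore take $|D|\le100\ln t+2$.

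It remains to check $E$. In each group, the indices with $U_{b'}<1/W$ form at most two runs, each of length at most $K/W$. At most four of them belong to $I_b$. Summing over groups gives

$$E\le\max_{b'\in I_b}(\xi_{b'}-\ln W)_+,\qquad
8E\le\sum_{t'\in\mathcal T\cup\{1\}}\frac{4K}{t'}\le8K.$$

Hence $E\le L_b$, and a union bound gives $\mathbb P\{E>h\}\le We^{-\ln W-h}=e^{-h}$. □

### C. The algorithm

Assign to each form $F$, of level $L_F$, its own block $J_F$ of sample indices, with the size given by Lemmas 4 and 5. A form attached to $G_t$ needs $O(1+\ln t)$ indices. Since $\sum_t(1+\ln t)/t$ converges over powers of two, the total number of samples is at most $C_1K$, for an absolute constant $C_1$.

**Algorithm 1** Dependent uniform oracle for $\Delta_n$

**Input:** $n$, $K$

**Output:** points $x^{(j)}$, $j\in\bigcup_FJ_F$

1. Independently for $i=0,\dots,n$, draw a copy $Z^{(i)}$ of (6). For every $F$, draw variables $V'_{ij}$, $j\in J_F$, of law $\nu_{L_F}$, with
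$$\sum_{j\in J_F}V'_{ij}=F(Z^{(i)})+\gamma_F.$$
2. Independently for every $i$, $F$ and $j\in J_F$, with probability $e^{-L_F}$ let $V_{ij}$ be $L_F$ plus a fresh standard exponential. Otherwise let $V_{ij}=V'_{ij}$.
3. Return the points with coordinates $x^{(j)}_i=V_{ij}/\sum_{l=0}^nV_{lj}$.

After step 2, each $V_{ij}$ has law $\mathrm{Exp}$. For fixed $j$, these variables are independent over $i$. Every returned point is therefore exactly uniform, and Assumption 1 holds.

## VI. PROBABILISTIC ANALYSIS

### A. A dimension-free bound

For $c\ne0$, after a positive rescaling we can write

$$c^\top(x-\mathsf{cg}(\Delta_n))=\sum_{i=0}^na_ix_i,\qquad
\sum_ia_i=0,\quad\sum_ia_i^2=1. \tag{7}$$

**Proof of Theorem 1(b).** Run Algorithm 1 with $K$ larger than a sufficiently large absolute constant. Put

$$z=\sum_ia_iZ^{(i)},\qquad T_F=\sum_{j\in J_F}\sum_ia_iV_{ij}.$$

If (2) fails, then $T_F>0$ for every $F$.

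We first show that $z$ is rarely small. Condition on the $n+1$ grid shifts. The entries $z_b$, $b\in G_1$, are then independent translates of $\sum_ia_i\eta_b^{(i)}$. By Ball's theorem [1], a linear combination of independent uniforms on $[0,1]$, with coefficient vector of norm one, has density at most $\sqrt2$. Each of these $z_b$ thus has density at most $\sqrt2K$, and

$$\mathbb P\{\|z\|_1<Ke^{-K/8}\}\le(3K^2e^{-K/8})^{K/2}\le e^{-K^2/20}. \tag{8}$$

Next condition on the $\sigma$-algebra $\mathcal G$ generated by step 1. The $T_F$ are conditionally independent. Since $\sum_ia_i=0$, both $\gamma_F$ and the mean of the replacement values cancel. Writing $L=L_F$ and using $0\le V'_{ij}\le L$, we obtain

$$\mathbb E[T_F\mid\mathcal G]=(1-e^{-L})F(z),\qquad
\operatorname{Var}(T_F\mid\mathcal G)\le|J_F|(L+2)^2e^{-L}.$$

Suppose $\|z\|_1\ge Ke^{-K/8}$. For each form supplied by Lemma 2, the conditional mean is at most $-e^{-K/8}/24$. Chebyshev's inequality gives

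$$\mathbb P\{T_F\ge0\mid\mathcal G\}\le576|J_F|(L+2)^2e^{-L+K/4}\le e^{-L/2},$$

because $L\ge K$ and $|J_F|=O(\ln K)$.

These forms have total level at least $\kappa K^2$. Multiplying their probabilities and adding (8), we bound the risk by

$$e^{-\kappa K^2/2}+e^{-K^2/20}\le2e^{-\kappa K^2/2}.$$

For large $N$, take the largest power of two $K\le N/C_1$, and complete the sample with independent uniform points. Then $K>N/(2C_1)$, which gives (b). Decreasing $\alpha$ makes (b) trivial for the finitely many smaller values of $N$. □

### B. Zero risk and the optimal sample size

We use the following theorem of Wang and Wang [12]. Suppose a law has a monotone density on $[0,L]$, and its mean $\mu$ satisfies $L/m\le\mu\le L-L/m$. Then $m$ copies of it can be coupled to have a constant sum.

**Proof of Theorem 1(c).** Put $L=N-2\ge2$. The law $\nu_L$ has mean $1-L/(e^L-1)$. Since $L(L+1)\le e^L-1$, the cited theorem applies with $m=N-1$.

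Take $n+1$ independent such couplings. They give $N-1$ vectors in $\mathbb R^{n+1}$, each of law $\nu_L^{\otimes(n+1)}$, whose sum has equal coordinates. For every $a$ as in (7), at least one of these vectors has nonpositive inner product with $a$.

Let $\ell=\ln n>1$. The function $s-\ln s$ increases for $s\ge1$, and $\ell+\ln\ell+5\le6\ell$. The hypothesis on $N$ therefore gives

$$N-\ln N\ge\ell+5-\ln6\ge\ln(n+1)+2.$$

Thus $(n+1)e^{-L}\le1/N$, and $(1-e^{-L})^{n+1}\ge1-1/N$. It follows that

$$N\,\mathrm{Exp}^{\otimes(n+1)}-(N-1)\,\nu_L^{\otimes(n+1)}$$

is a probability measure. Draw one more vector from it, shuffle all $N$ vectors, and normalize them. The resulting points are uniform and satisfy (2) for every $c$ almost surely. □

Parts (b) and (c) give the upper bound in (3). Part (a) gives

$$N^*(\Delta_n,\epsilon)\ge\min\Big\{\ln n-\ln\ln n-4,\ \sqrt{\ln(1/\epsilon)}-1\Big\}.$$

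Together with $N^*\ge1$, this completes the proof of Theorem 1.

*Remark 1 (Several steps):* Suppose all localization sets of an RCP run are simplices, and let $0<\epsilon\le1/2$. Use risk $\epsilon/(2k^2)$ at step $k=1,2,\dots$. A union bound shows that $O(\min\{\ln n,\sqrt{\ln(k/\epsilon)}\})$ samples at step $k$ ensure (2) at all steps with probability at least $1-\epsilon$. The lower bound is a single-step statement about arbitrary costs. We do not claim it for each later step, where the previous cut is a facet and reveals information about $c$.

## VII. CONCLUSIONS

In high dimension, no dependence among uniform samples drawn without knowledge of the cost can reduce the single-step sample size of [3] below order $\sqrt{\ln(1/\epsilon)}$ for all convex bodies. On the simplex this order is attained, and (3) gives the full dependence on dimension and risk. The construction establishes what is possible in principle; its constants rule out direct numerical use. We have not proved that a dimension-free risk of $2\exp(-\alpha N^2)$ is attainable on every convex body, and we leave this as an open question.
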